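\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[ ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal E}

\title{A maximal Efron--Stein inequality for exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Replace the arguments of \(f(Y_1,\ldots,Y_n)\) one at a time by \(X_1,\ldots,X_n\), where the \((X_i,Y_i)\) are independent exchangeable pairs. We show that the mean square of the largest deviation of \(f\) from its starting value is at most \(C\log(n+1)\) times the Efron--Stein sum. This saves a logarithm over the Rademacher--Menshov bound, and a Gray code example shows that the remaining logarithm is needed. For identically distributed pairs whose variables take at most \(k\ge 2\) values, the optimal factor has order \(k\log(1+n/k)\). For copies of a fixed exchangeable pair, the factor stays bounded exactly when \(-1\) is not in the spectrum of its transition operator.
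\end{abstract}

\section{Introduction}

The inequality of \citet{efron1981} and \citet{steele1986} can be read as a statement about a path. Let \((X_i,Y_i)\), \(1\le i\le n\), be pairs of random variables, independent as \(i\) varies, and let \(f\) be a real measurable function. Throughout, we write
\[
Z_j=f(X_1,\ldots,X_j,Y_{j+1},\ldots,Y_n),\qquad
\cE=\sum_{i=1}^nE(Z_i-Z_{i-1})^2,\qquad
Z^*=\max_{0\le j\le n}|Z_j-Z_0|.
\]
If \(Y_i\) is an independent copy of \(X_i\), the inequality says that \(E(Z_n-Z_0)^2\le\cE\), as it would if \(Z\) were a martingale. \citet{bv2026} showed that exchangeability of each pair is enough. They also showed that if only \(X_i\stackrel{d}{=}Y_i\) is assumed, and each variable has at most \(k\ge2\) values, then the bound holds with a factor \(k/2\).

For a martingale, Doob's inequality controls the whole path by the same sum. We ask whether this is true here: \emph{does \(\cE\) control \(E(Z^*)^2\)?}

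This question separates exchangeable pairs from independent copies. For exchangeable pairs the optimal factor has order \(\log(n+1)\) (Theorem~\ref{t:main} and Proposition~\ref{p:gray}). For identically distributed pairs with at most \(k\) values it has order \(k\log(1+n/k)\), uniformly in \(k\ge2\) and \(n\ge1\) (Theorem~\ref{t:finite}). For independent copies it is bounded, and we determine all exchangeable laws for which this happens (Theorem~\ref{t:free}). For an infinite sequence of exchangeable pairs, \(Z_j\) converges almost surely if \(\sum_i\log(i+1)E(Z_i-Z_{i-1})^2<\infty\), and no weight of smaller order suffices (Corollary~\ref{c:as}).

The bound that follows from earlier work has a squared logarithm. Applying the result of \citet{bv2026} to each stretch of the path, and then the Rademacher--Menshov inequality in the form of \citet{serfling1970}, gives \(E(Z^*)^2\le(\log_2 2n)^2\cE\) for exchangeable pairs. The square cannot be removed for general orthogonal increments, see \citet{kashin1989}, so these second moment bounds alone give nothing better. It can be removed for some special orthogonal systems, such as those of \citet{karagulyan2020}, but our increments need not be orthogonal.

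One of our tools is the forward--backward martingale decomposition of \citet{lyons1988}; see \citet{naor2006} and \citet{longla2012} for discrete time. For a stationary reversible chain with a fixed kernel it gives a maximal inequality with no logarithm. Here the kernel changes at every step, and Proposition~\ref{p:gray} shows that this conclusion then fails. We apply the decomposition to spectral pieces of \(f\), after adding noise, and choose the pieces by a stopping rule on the set of dyadic scales. Their total cost is bounded by a telescoping sum. A telescoping sum of the same kind, for Hoeffding components along a tree of blocks, is used by \citet[Section 3.1]{su2026} to prove a variance bound.

We start from the following result.
\begin{theorem}[\citealp{bv2026}]\label{t:bv}
If the \((X_i,Y_i)\) are independent exchangeable pairs, then \(E(Z_n-Z_0)^2\le\cE\) for every measurable \(f\).
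\end{theorem}

Here is its maximal version. The letters \(c,C\) denote positive absolute constants, which may change from line to line.
\begin{theorem}\label{t:main}
If the \((X_i,Y_i)\) are independent exchangeable pairs, then for every measurable \(f\),
\[
E(Z^*)^2\le C\log(n+1)\,\cE .
\]
\end{theorem}

We deduce this from a statement in which independence plays no role. Let \(T_1,\ldots,T_n\) be commuting invertible measure-preserving maps of a probability space \((\Omega,\mu)\). They act as commuting unitaries on complex \(L^2(\mu)\) by \(T_iF=F\circ T_i\). By the spectral theorem, each bounded Borel function \(\varphi\) on the torus \(\{z\in\mathbb C^n:|z_i|=1\}\) defines an operator \(\varphi(T)\), and each \(F\in L^2(\mu)\) has a spectral measure \(\sigma_F\) with \(\|\varphi(T)F\|^2=\int|\varphi|^2d\sigma_F\). All norms are \(L^2\) norms. Put
\[
S_j=T_1\cdots T_j,\qquad V(z)=\sum_{i=1}^n|1-z_i|.
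\]
\begin{theorem}\label{t:comm}
For commuting invertible measure-preserving maps \(T_1,\ldots,T_n\) and \(F\in L^2(\mu)\),
\[
\Big\|\max_{0\le j\le n}|S_jF-F|\Big\|^2\le C\log(n+1)\int V\,d\sigma_F .
\]
\end{theorem}
This is proved in the next section.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Truncating \(f\) does not increase \(\cE\), so by Fatou's lemma we may assume that \(f\) is bounded. Let \(\mu\) be the joint law of all the pairs, let \(T_i\) swap \(X_i\) and \(Y_i\), and let \(F=Z_0\). These maps commute and preserve \(\mu\), and \(S_jF=Z_j\). Hence
\begin{equation}\label{e:energy}
\cE=\sum_{i=1}^n\|T_iF-F\|^2=\int\sum_{i=1}^n|1-z_i|^2\,d\sigma_F .
\end{equation}
Each \(T_i\) is an involution, so \(\sigma_F\) is carried by \(\{-1,1\}^n\), where \(|1-z_i|=|1-z_i|^2/2\). Thus \(\int V\,d\sigma_F=\cE/2\), and Theorem~\ref{t:comm} gives the claim.
\end{proof}

To see that the logarithm is needed, fix \(L\ge1\). Say that \(i\in\{1,\ldots,2^L-1\}\) has \emph{level} \(\ell\) if it is an odd multiple of \(2^{L-\ell}\). There are \(2^{\ell-1}\) indices of level \(\ell\), for \(1\le\ell\le L\). The sequence of levels is the order in which the reflected Gray code changes its digits. For \(x\in\{-1,1\}^{2^L-1}\), let \(s_\ell\) be the product of the coordinates of level \(\ell\), and set
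\[
f_L(x)=\sum_{\ell=1}^L\mathbf 1\{s_1=\cdots=s_\ell=1\}.
\]
\begin{proposition}\label{p:gray}
Let \(n=2^L-1\) and \(0\le p\le 1/(4L)\). Let \(X_i\) be uniform on \(\{-1,1\}\) and \(Y_i=\eta_iX_i\), where \(P(\eta_i=1)=p\), \(P(\eta_i=-1)=1-p\), and all the \(X_i,\eta_i\) are independent. For \(f=f_L\),
\[
\cE\le 6L,\qquad P\big(\max_jZ_j=L\big)\ge(1-p)^L,\qquad E(Z^*)^2\ge L^2/16.
\]
\end{proposition}
Since \(f\) may ignore some coordinates, the case \(p=0\) shows that Theorem~\ref{t:main} is sharp up to the value of \(C\) for every \(n\).
\begin{proof}
At each time \(j\), the signs \(s_1,\ldots,s_L\) are independent and uniform. A step of level \(\ell\) can change \(f\) only if \(s_1=\cdots=s_{\ell-1}=1\). The size of the change is then at most one plus the length of the initial run of ones in \(s_{\ell+1},\ldots,s_L\). This is dominated by a geometric variable with second moment \(6\). So the step contributes at most \(6\cdot2^{-(\ell-1)}\) to \(\cE\), and each level contributes at most \(6\).

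We find a time with \(Z_j=L\) by bisection, starting from all the times \(0,\ldots,2^L-1\). Suppose that the pairs of levels less than \(\ell\) have determined a dyadic interval of \(2^{L-\ell+1}\) times on which \(s_1=\cdots=s_{\ell-1}=1\). The step \(i\) between its two halves has level \(\ell\), and \(s_\ell\) is constant on each half. With conditional probability \(1-p\) we have \(\eta_i=-1\). In that case \(s_\ell=1\) on exactly one half, and we continue with that half. All \(L\) stages succeed with probability \((1-p)^L\ge3/4\).

Finally, \(Z_j\ge0\) and \(EZ_0=1-2^{-L}\le L/2\). Therefore \(EZ^*\ge 3L/4-L/2=L/4\).
\end{proof}

\section*{Commuting maps}

We use the Lyons--Zheng decomposition in the following form. Let \(W_0,\ldots,W_n\) be a Markov chain, not necessarily homogeneous, in which every \(W_i\) has law \(\mu\). Its transition operators on \(L^2(\mu)\) and their adjoints satisfy
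\[
(P_ia)(W_{i-1})=E[a(W_i)\mid W_{i-1}],\qquad (P_i^*b)(W_i)=E[b(W_{i-1})\mid W_i].
\]
\begin{lemma}\label{l:lz}
Suppose that \(g,a_i,b_i\in L^2(\mu)\) satisfy \(g=a_i+P_i^*b_i=P_ia_i+b_i\) for every \(i\), and that
\[
\sum_i\big(\|a_i\|^2-\|P_ia_i\|^2\big)\le Q,\qquad \sum_i\big(\|b_i\|^2-\|P_i^*b_i\|^2\big)\le Q.
\]
Then \(E\max_j|g(W_j)-g(W_0)|^2\le25Q\).
\end{lemma}
\begin{proof}
We have
\[
g(W_i)-g(W_{i-1})=\big[a_i(W_i)-P_ia_i(W_{i-1})\big]-\big[b_i(W_{i-1})-P_i^*b_i(W_i)\big].
\]
The first brackets are martingale differences with total variance at most \(Q\). By Doob's inequality, the maximum modulus of their partial sums has norm at most \(2\sqrt Q\). The second brackets are martingale differences when read from \(i=n\) down to \(i=1\). Writing \(\sum_{i\le j}=\sum_{i\le n}-\sum_{i>j}\), we get the bound \(3\sqrt Q\) for them.
\end{proof}

The path \(S_j\omega\) is deterministic given \(\omega\), so it has no martingale part. We create one by adding noise. Undoing the noise costs a factor exponential in \(V\), which is affordable when \(V\) is bounded.

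\begin{lemma}\label{l:local}
In the setting of Theorem~\ref{t:comm}, suppose that \(\sigma_F\) is carried by \(\{V\le4\}\). Then, with \(C_0=125e\),
\[
\Big\|\max_{0\le j\le n}|S_jF-F|\Big\|^2\le C_0\int V\,d\sigma_F .
\]
\end{lemma}
\begin{proof}
The Fourier series of \(|\sin x|\) gives, for \(|\zeta|=1\),
\[
|1-\zeta|=\frac4\pi\sum_{m\in\mathbb Z\setminus\{0\}}\frac{1-\zeta^m}{4m^2-1}.
\]
The weights are positive and summable. So there is a symmetric, integer-valued compound Poisson variable \(\xi\) with \(E\zeta^\xi=e^{-|1-\zeta|/8}\). Take copies \(\xi_i,\xi_i'\) of \(\xi\) and a point \(\omega\) with law \(\mu\), all independent. Set
\[
W_j=\prod_{i\le j}T_i^{1+\xi_i}\prod_{i>j}T_i^{\xi_i'}\,\omega,\qquad g=e^{V/8}(T)F .
\]
Averaging over the exponents applies the multiplier \(z_1\cdots z_je^{-V/8}\) to \(g\), so \(E[g(W_j)\mid\omega]=S_jF(\omega)\). By Jensen's inequality it suffices to bound \(E\max_j|g(W_j)-g(W_0)|^2\).

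Given all the exponents, \(W_0\) has law \(\mu\), so it is independent of them. Also \(W_i=T_i^{1+\xi_i-\xi_i'}W_{i-1}\). Thus \(W\) is a Markov chain with marginals \(\mu\), and
\[
P_i=w_i(T),\qquad w_i(z)=z_ie^{-|1-z_i|/4}.
\]
Let \(\alpha_i=(1-\bar w_i)/(1-|w_i|^2)\) where \(z_i\ne1\), and \(\alpha_i=1/2\) where \(z_i=1\). In both cases
\[
\alpha_i+\bar w_i\bar\alpha_i=w_i\alpha_i+\bar\alpha_i=1 .
\]
For \(v=|1-z_i|\le2\) we have \(|1-w_i|\le5v/4\) and \(1-|w_i|^2=1-e^{-v/2}\ge(1-e^{-1})v/2\). Hence \(\alpha_i\) is bounded, and
\[
|\alpha_i|^2(1-|w_i|^2)\le5|1-z_i| .
\]
Lemma~\ref{l:lz} therefore applies to \(a_i=\alpha_i(T)g\) and \(b_i=\bar\alpha_i(T)g\), with
\[
Q=5\int Ve^{V/4}\,d\sigma_F\le5e\int V\,d\sigma_F .\qedhere
\]
\end{proof}

The Rademacher--Menshov argument treats the dyadic scales one at a time. Lemma~\ref{l:local} lets us treat many consecutive scales together. We bisect the range of scales until the lemma applies, and we do so separately for each frequency \(z\).

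\begin{proof}[Proof of Theorem~\ref{t:comm}]
Let \(L\) be the least of the numbers \(1,2,4,\ldots\) with \(2^L\ge n\), so that \(L\le2\log_2(n+1)\). After appending identity maps we may assume \(n=2^L\), and we prove the bound with the factor \(CL\).

For an interval of indices \(I\), let \(T_I=\prod_{i\in I}T_i\), \(z_I=\prod_{i\in I}z_i\) and \(v_I=|1-z_I|\). Then \(v_I\le2\), and \(v_I\le\sum_Jv_J\) whenever the intervals \(J\) partition \(I\). In particular \(|1-z_{[1,n]}|^2\le2V\), which takes care of \(j=n\). From now on \(0\le j<n\).

For \(0\le a\le L\), let \(\mathcal D_a\) be the partition of \([1,n]\) into \(2^a\) intervals of equal length, and let \(j_a\) be \(j\) rounded down to a multiple of \(2^{L-a}\). A \emph{box} of height \(h\in\{1,2,4,\ldots,L\}\) is a triple \(B=(I,a,a+h)\), where \(0\le a<L\) is a multiple of \(h\) and \(I\in\mathcal D_a\). Its \emph{cells} are the \(2^h\) intervals of \(\mathcal D_{a+h}\) contained in \(I\). Define
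\[
V_B=\sum_{J\text{ cell of }B}v_J,\qquad
\varphi_{B,j}=\mathbf 1\{j+1\in I\}\big(z_{[1,j_{a+h}]}-z_{[1,j_a]}\big).
\]
If \(h\ge2\), put \(a'=a+h/2\). The \emph{children} of \(B\) are the box \((I,a,a')\) and the boxes \((J,a',a+h)\) with \(J\in\mathcal D_{a'}\), \(J\subset I\). The boxes form a tree with root \(([1,n],0,L)\), and
\begin{equation}\label{e:children}
\varphi_{B,j}=\sum_{B'\text{ child of }B}\varphi_{B',j},\qquad
\sum_{B'\text{ child of }B}V_{B'}\le2V_B .
\end{equation}
For the identity, add and subtract \(z_{[1,j_{a'}]}\). For the inequality, the child \((I,a,a')\) contributes at most \(V_B\) by subadditivity, and the other children together contribute exactly \(V_B\).

Call \(B\) \emph{light} at \(z\) if \(V_B(z)\le4\), and \emph{heavy} otherwise. A box of height \(1\) has two cells, so it is always light. Let \(A_B\) be the set of \(z\) at which \(B\) is light and all its strict ancestors are heavy. For the root, \(\varphi_{B,j}=z_{[1,j]}-1\). Expanding heavy boxes by \eqref{e:children} until none is left, we obtain
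\begin{equation}\label{e:decomp}
z_{[1,j]}-1=\sum_B\mathbf 1_{A_B}\,\varphi_{B,j}.
\end{equation}

We claim that for each height \(h\) and each \(z\),
\begin{equation}\label{e:packing}
\sum_{B\text{ of height }h}\mathbf 1_{A_B}V_B\le4V .
\end{equation}
For \(h=L\) the only box is the root, and it has \(V_B=V\). For \(h<L\), each box that contributes has a heavy parent of height \(2h\). A heavy box \(B=(I,a,a+2h)\) has \(V_B>4\ge2v_I\), so \(V_B\le2(V_B-v_I)\). Moreover \(V_B-v_I\ge0\) for every box. By \eqref{e:children}, the left side of \eqref{e:packing} is therefore at most
\[
4\sum_{B=(I,a,a+2h)}(V_B-v_I)
=4\sum_{\substack{0\le a<L\\ 2h\mid a}}\Big(\sum_{J\in\mathcal D_{a+2h}}v_J-\sum_{I\in\mathcal D_a}v_I\Big)
=4\big(V-v_{[1,n]}\big).
\]
This proves the claim.

Now let \(F_B=\mathbf 1_{A_B}(T)F\) and \(M_B=\max_j|\varphi_{B,j}(T)F_B|\). List the cells of \(B=(I,a,a+h)\) from left to right as \(J_1,\ldots,J_q\). Each nonzero function \(\varphi_{B,j}(T)F_B\) has the form
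\[
S_{\min I-1}\big(T_{J_1}\cdots T_{J_r}F_B-F_B\big),\qquad r<q .
\]
The map \(S_{\min I-1}\) preserves \(\mu\) and does not depend on \(r\). The spectral measure of \(F_B\) for the maps \(T_{J_1},\ldots,T_{J_q}\) is the image of \(\mathbf 1_{A_B}\sigma_F\) under \(z\mapsto(z_{J_1},\ldots,z_{J_q})\). Since \(V_B\le4\) on \(A_B\), Lemma~\ref{l:local} for these maps gives
\[
\|M_B\|^2\le C_0\int_{A_B}V_B\,d\sigma_F .
\]

For given \(j\) and \(h\), exactly \(L/h\) boxes of height \(h\) satisfy \(j+1\in I\). By \eqref{e:decomp} and Cauchy--Schwarz, almost everywhere
\[
\max_{j<n}|S_jF-F|\le\sum_h\Big(\frac Lh\sum_{B\text{ of height }h}M_B^2\Big)^{1/2}.
\]
Taking norms and using \eqref{e:packing},
\[
\Big\|\max_{j<n}|S_jF-F|\Big\|\le\Big(4C_0L\int V\,d\sigma_F\Big)^{1/2}\sum_hh^{-1/2}.
\]
The last sum runs over powers of two, so it is less than \(4\).
\end{proof}

\section*{Pairs with finitely many values}

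Without exchangeability, Cauchy--Schwarz still gives \(E(Z^*)^2\le n\cE\). The factor \(n\) cannot be improved for general identically distributed pairs, by \citet[Proposition 3]{bv2026}. A bound on the number of values leads to a transition from linear to logarithmic growth.

Let \(K(n,k)\) be the least \(K\) such that \(E(Z^*)^2\le K\cE\) for every \(f\) and all independent pairs \((X_i,Y_i)\), \(1\le i\le n\), for which \(X_i\stackrel{d}{=}Y_i\) and \(X_i\) has at most \(k\) values.

\begin{theorem}\label{t:finite}
For all \(n\ge1\) and \(k\ge2\),
\[
c\,k\log(1+n/k)\le K(n,k)\le C\,k\log(1+n/k).
\]
\end{theorem}
\begin{proof}
We begin with the upper bound. If \(n\le k\), then \(K(n,k)\le n\le k\log_2(1+n/k)\), so let \(n>k\). We use the cycle decomposition of \citet[Theorem 5]{bv2026}. The mass function of \((Y_i,X_i)\) is a circulation, and hence a mixture of uniform laws on the edges of directed cycles of length at most \(k\). Both \(E(Z^*)^2\) and \(\cE\) are linear in the law of each pair. We may therefore assume that \(Y_i\) is uniform on \(\mathbb Z_{m_i}\), with \(m_i\le k\), and that \(X_i=Y_i+1\).

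Let \(T_i\) add \(1\) to the \(i\)th coordinate of \(\prod_i\mathbb Z_{m_i}\), and let \(F=f\). Then \(Z_j=S_jF(Y)\), and \eqref{e:energy} holds. An \(m_i\)th root of unity \(z_i\ne1\) satisfies \(|1-z_i|\ge2\sin(\pi/k)\ge4/k\), so
\[
\int V\,d\sigma_F\le k\cE/4 .
\]
Cut \([1,n]\) into \(q=\lceil n/k\rceil\) intervals \(J\) of length at most \(k\), and apply Theorem~\ref{t:comm} to the \(q\) maps \(T_J\). Since \(\sum_Jv_J\le V\), the maximum of \((Z_j-Z_0)^2\) over the right endpoints of these intervals has mean at most \(Ck\log(q+1)\cE\). By Cauchy--Schwarz, every other \(Z_j\) with \(j\ge1\) is within \((k\sum_i(Z_i-Z_{i-1})^2)^{1/2}\) of the value at one of these endpoints. As \(2\le q+1\le(1+n/k)^2\), the upper bound follows.

For the lower bound, it is enough to show that
\begin{equation}\label{e:lower}
K\big(m(2^L-1),2m\big)\ge c\,mL\qquad\text{for all }m,L\ge1 .
\end{equation}
Indeed, \(K\) is nondecreasing in both arguments, so we can take \(m=\min(n,\lfloor k/2\rfloor)\) and \(L=\lfloor\log_2(1+n/m)\rfloor\). If \(m=n\), then \(mL=n\ge k\log(1+n/k)\). Otherwise \(m\ge k/3\) and \(L\ge\frac12\log(1+n/k)\).

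To prove \eqref{e:lower} we smooth the function \(f_L\). Let \(G\) be the subgroup of \(\mathbb R/\mathbb Z\) of order \(2m\), let \(Y_i\) be uniform on \(G\), and let \(X_i=Y_i+\frac1{2m}\). Divide the coordinates into \(2^L-1\) consecutive blocks of length \(m\), and assign levels to the blocks as we did to the indices in Proposition~\ref{p:gray}. Let \(s_\ell\in G\) be the sum of the coordinates in the blocks of level \(\ell\). For \(d\ge0\), put
\[
H=\Big\{0,\frac1{2m},\ldots,\frac{m-1}{2m}\Big\},\qquad
\epsilon_d=\frac1{8(d+1)^2},\qquad
\psi_d(s)=\Big(1-\frac{\operatorname{dist}(s,H)}{\epsilon_d}\Big)_+,
\]
where the distance is taken in \(\mathbb R/\mathbb Z\). Our function is
\[
f=\sum_{\ell=1}^L\prod_{r=1}^{\ell}\psi_{\ell-r}(s_r).
\]
Passing through a block of level \(\ell\) adds \(1/2\) to \(s_\ell\), and for each \(s\in G\) exactly one of \(s,s+1/2\) lies in \(H\). The bisection of Proposition~\ref{p:gray}, applied to the times \(0,m,2m,\ldots\), thus finds a time at which every \(s_r\) is in \(H\). So \(\max_jZ_j=L\) always.

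For \(s\) uniform on \(G\),
\begin{equation}\label{e:psi}
E\psi_d(s)^2\le E\psi_d(s)\le\frac{1+4\epsilon_d}2,\qquad
E\Big(\psi_d\big(s+\tfrac1{2m}\big)-\psi_d(s)\Big)^2\le\frac1{2m^2\epsilon_d}.
\end{equation}
The first bound holds because \(\psi_d\) is positive at no more than \(4m\epsilon_d\) points of \(G\setminus H\). The second holds because the \(2m\) increments of \(\psi_d\) around \(G\) have absolute values at most \(1/(2m\epsilon_d)\), and these sum to at most \(2\).

At each time the \(s_r\) are independent and uniform. Each term of \(f\) contains a factor \(\psi_0\), so \(EZ_0\le3L/4\), and hence \(E(Z^*)^2\ge L^2/16\). Now let \(i\) be in a block of level \(r\). Only the terms with \(\ell\ge r\) change at step \(i\). By \eqref{e:psi} and the convergence of \(\prod_d(1+4\epsilon_d)\),
\[
\|Z_i-Z_{i-1}\|\le C\sum_{\ell=r}^L\frac{2^{-\ell/2}}{m\sqrt{\epsilon_{\ell-r}}}
\le\frac{C\,2^{-r/2}}m\sum_{d\ge0}(d+1)2^{-d/2}\le\frac{C\,2^{-r/2}}m .
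\]
There are \(m2^{r-1}\) such indices \(i\). Summing the squares gives \(\cE\le CL/m\), which proves \eqref{e:lower}.
\end{proof}

\section*{Pairs that need no logarithm}

Proposition~\ref{p:gray} relies on signs that are almost certain to flip. For exchangeable pairs this is the only obstruction. Given such a pair, define
\[
\delta(X,Y)=\inf_u\frac{E(u(X)+u(Y))^2}{2Eu(X)^2},
\]
where \(u\) ranges over real functions with \(0<Eu(X)^2<\infty\). The transition operator \(Pu(Y)=E[u(X)\mid Y]\) is a self-adjoint contraction, and \(\delta(X,Y)\) is the distance from \(-1\) to its spectrum.

\begin{theorem}\label{t:free}
Let the \((X_i,Y_i)\) be independent exchangeable pairs.
\begin{enumerate}
\item[(a)] If \(\delta(X_i,Y_i)\ge\delta>0\) for all \(i\), then \(E(Z^*)^2\le\frac{25}{2\delta}\,\cE\) for every measurable \(f\).
\item[(b)] If all the pairs have the law of \((X,Y)\), and \(\delta(X,Y)=0\), then \(E(Z^*)^2/\cE\) is unbounded as \(n\) and the bounded function \(f\) vary.
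\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we may again assume that \(f\) is bounded. The vectors
\[
W_j=(X_1,\ldots,X_j,Y_{j+1},\ldots,Y_n)
\]
form a Markov chain with a constant marginal law. Its operator \(P_i\) acts on coordinate \(i\) only, and is self-adjoint with spectrum in \([-1+\delta,1]\). Apply Lemma~\ref{l:lz} with \(g=f\) and \(a_i=b_i=(1+P_i)^{-1}f\). The claim follows because
\[
\|a_i\|^2-\|P_ia_i\|^2=\big\langle f,(1-P_i)(1+P_i)^{-1}f\big\rangle
\le\frac{\langle f,(1-P_i)f\rangle}{\delta}=\frac{E(Z_i-Z_{i-1})^2}{2\delta}.
\]

For (b), we use a block of pairs to imitate one sign flip. The first step is threshold rounding, as in \citet{trevisan2012}. Given \(0<\epsilon<1\), choose \(u\) with \(Eu(X)^2=1\) and \(E(u(X)+u(Y))^2\le\epsilon^2\). Let \(\theta_t(a)=\operatorname{sgn}(a)\mathbf 1\{a^2>t\}\). Considering the cases \(ab\le0\) and \(ab>0\) separately, we find
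\[
\int_0^\infty\mathbf 1\{\theta_t(a)\ne-\theta_t(b)\}\,dt\le|a+b|\,(|a|+|b|).
\]
For \(a=u(X)\) and \(b=u(Y)\), the right side has mean at most \(2\epsilon\). On the other hand, \(\int_0^\infty P(\theta_t(u(X))\ne0)\,dt=1\). So for some \(t\), the function \(v=\theta_t\circ u\) satisfies
\[
q:=P(v(X)\ne0)>0,\qquad P\big(v(X)\ne-v(Y)\big)\le2\epsilon q .
\]

Fix \(L\), and take \(N=2^L-1\) consecutive blocks of \(m=\lceil1/(q\sqrt\epsilon)\rceil\) coordinates. The \emph{sign} of a block is the first nonzero value of \(v\) on its coordinates, or \(1\) if there is none. Let \(f\) be \(f_L\) applied to the \(N\) signs. Call \(i\) \emph{bad} if \(v(X_i)\ne-v(Y_i)\), and let \(R\) be the number of bad indices. Let \(\Gamma\) be the event that \(R=0\) and every block contains an \(i\) with \(v(Y_i)\ne0\). As \(\epsilon\to0\),
\[
ER\le2\epsilon qmN\to0,\qquad P(\Gamma^c)\le ER+Ne^{-1/\sqrt\epsilon}\to0 .
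\]

On \(\Gamma\), the sign of each block changes exactly once. Up to repeated values, \(Z\) is then the path of Proposition~\ref{p:gray} with \(p=0\), started from the initial signs. These signs are independent. They are also asymptotically uniform, since the initial and final signs of a block have the same law and are opposite on \(\Gamma\).

Whether or not \(\Gamma\) occurs, the sign of a block can change only at a bad index or at the first index of the block with \(v(X_i)\ne0\). As \(0\le f\le L\), the contribution of \(\Gamma^c\) to \(\cE\) is at most \(L^2(NP(\Gamma^c)+ER)\), which tends to \(0\). Proposition~\ref{p:gray} now gives \(\limsup_{\epsilon\to0}\cE\le6L\) and \(\liminf_{\epsilon\to0}E(Z^*)^2\ge L^2/16\). Since \(L\) was arbitrary, (b) follows.
\end{proof}

\begin{remark}
If \(Y_i\) is an independent copy of \(X_i\), we can take \(\delta=1\). So in the classical setting \(E(Z^*)^2\le\frac{25}2\cE\).
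\end{remark}

\begin{remark}
\citet{bv2026} consider standard Gaussian \(X_i\) and \(Y_i=\eta_iX_i\), with independent signs such that \(P(\eta_i=1)=p\). For \(0\le p<1\), the optimal factor in the maximal inequality for these pairs has order
\[
\min\{1/p,\ \log(n+1)\}.
\]
The upper bound follows from Theorem~\ref{t:main} and Theorem~\ref{t:free}(a), since \(\delta(X_i,Y_i)\ge2p\). For the lower bound with \(p\le1/4\), apply Proposition~\ref{p:gray} to the signs of the coordinates, with \(L=\lfloor\min\{1/(4p),\log_2(n+1)\}\rfloor\). For \(p>1/4\), take \(f(x)=x_1\).
\end{remark}

\section*{Infinitely many pairs}

The definition of \(Z_j\) also makes sense for an infinite sequence of pairs and a real measurable function \(f\) of infinitely many variables.

\begin{corollary}\label{c:as}
Let \((X_i,Y_i)\), \(i\ge1\), be independent exchangeable pairs. If
\[
\sum_{i\ge1}\log(i+1)\,E(Z_i-Z_{i-1})^2<\infty,
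\]
then \(Z_j\) converges almost surely. Conversely, let \(0\le w_i=o(\log i)\), let the \(X_i\) be independent uniform signs, and let \(Y_i=-X_i\). Then there is an \(f\) for which \(\sum_iw_iE(Z_i-Z_{i-1})^2<\infty\) and \(Z_j\) diverges almost surely.
\end{corollary}
\begin{proof}
Theorems~\ref{t:bv} and~\ref{t:main} apply to any finite stretch of the path, after conditioning on the pairs outside it. By Theorem~\ref{t:bv}, \(Z_j-Z_0\) has an \(L^2\) limit \(Z_\infty-Z_0\), and \(E(Z_\infty-Z_j)^2\le\sum_{i>j}E(Z_i-Z_{i-1})^2\). Together with Theorem~\ref{t:main}, this gives
\[
\sum_{r\ge0}E\Big[(Z_\infty-Z_{2^r})^2+\max_{2^r\le j\le2^{r+1}}(Z_j-Z_{2^r})^2\Big]
\le C\sum_{i\ge1}\log(i+1)\,E(Z_i-Z_{i-1})^2<\infty .
\]
Hence \(Z_j\to Z_\infty\) almost surely.

For the converse, choose \(L_1<L_2<\cdots\) such that \(L_r\ge2^r\) and \(w_i\le2^{-r}L_r\) for all \(i\le2^{L_r+1}\). Split the coordinates into consecutive blocks \(x^{(1)},x^{(2)},\ldots\) of lengths \(2^{L_r}-1\). Block \(r\) ends before the index \(2^{L_r+1}\). Set
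\[
f(x)=\sum_{r\ge1}f_{L_r}(x^{(r)})/L_r .
\]
The \(r\)th term is nonnegative with mean at most \(2^{-r}\), so the series converges almost surely. Put \(f=0\) where it does not. By Proposition~\ref{p:gray} with \(p=0\),
\[
\sum_iw_iE(Z_i-Z_{i-1})^2\le\sum_r2^{-r}L_r\cdot\frac6{L_r}<\infty .
\]
While the path crosses block \(r\), it rises by \(1-f_{L_r}(Y^{(r)})/L_r\) above its value at the start of the block. This tends to \(1\) almost surely, so \(Z_j\) is almost surely not a Cauchy sequence.
\end{proof}

\begin{remark}
We have not tried to optimize the absolute constants. We also do not know the analogue of Theorem~\ref{t:free} for pairs that are not exchangeable, even with finite support.
\end{remark}

\end{document}
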